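# THE BEST ENTROPY BOUND IN MULTIDIMENSIONAL CHANGE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

An unknown set is to be recovered, in the measure of the symmetric difference, from

1) a noisy image with known laws of the grey level inside and outside the set,
2) a uniform sample from the set, or
3) a Poisson forest of known constant intensity.

Tsybakov (1994) bounded the risk on a compact class of sets by its entropy, up to an unspecified constant. We find the best bound of this kind. It holds for every sample size, except that in problem 2) it is only asymptotic if the sets differ in measure. For every entropy function growing faster than $\log\log(1/\delta)$, some class attains the bound asymptotically. We also find the exact exponent of the error probability for the worst class with a given entropy at one scale. In problem 2) these two optimality results concern sets of a fixed measure less than 1.

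**1. Introduction.** In edge estimation, density support estimation and the Poisson forest problem, the law of the data changes across the boundary of an unknown set $G\subset[0,1]^N$. Suppose that $G$ belongs to a class $\mathcal G$ with entropy $\mathcal H(\delta)$ in the metric $d_1(G,G')=\mathrm{mes}(G\Delta G')$. Theorem 2 of Tsybakov (1994), cited below as T (1994), states that maximum likelihood on a net has risk of order
$$\psi_n(c)=\inf\{\varepsilon>0:\mathcal H(\varepsilon)\le cn\varepsilon\}$$
for some $c>0$. It assumes that $n\psi_n(c)$ is at least of order $\log n$ and, for images, that likelihood ratios satisfy a moment condition.

Bounds of this order are now well understood. Particular classes are treated by Mammen and Tsybakov (1995) and in the survey of Brunel (2018). Han (2021) dispenses with the net under bracketing conditions. The methods of Le Cam (1973), Birgé (2006) and Baraud, Birgé and Sart (2017) need no moment condition and allow local entropy. Yang and Barron (1999) give lower bounds of the same order when the Kullback–Leibler and squared Hellinger distances are comparable. These general bounds do not have optimal constants. Korostelev, Simar and Tsybakov (1995) obtained an exact constant for one class, that of monotone boundaries, in the Hausdorff metric.

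In this paper we determine what the entropy guarantees to first order. The answer is
$$\psi_n^*=\inf\{r>0:\ \mathcal H(ur)\le \Gamma(u)\,nr\ \text{ for some }0<u<1\},\tag{1.1}$$
where $\Gamma$ is an explicit function that depends only on the model. With the restrictions stated in the summary, we prove the following.

- The minimax risk is at most $\psi_n^*$, with constant 1. For infinite classes the same holds asymptotically for all moments (Theorem 2).
- No asymptotically smaller bound is valid for all classes with the given entropy (Theorem 3).
- The exponential inequality behind this result (Theorem 1) gives the exact worst-case exponent of the error probability (Theorem 4).

To our knowledge these sharp statements are new for noisy images, density supports and Poisson forests.

The closest sharp results concern noiseless labels. Haussler, Kearns and Schapire (1994) bound errors by information gains. Cesa-Bianchi et al. (1997) and Vovk (1998) find optimal constants for prediction with expert advice, and for a noiseless image our Theorem 2(i) follows from their bounds by averaging.

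Several tools are also borrowed. Bounding a loss by information and then applying a minimax theorem is the method of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). Our explicit estimator is a progressive mixture, as in Yang and Barron (1999). The function $\mathcal E_\rho$ below is the Poisson form (Wyner (1988)) of the function of Gallager (1965). The lower bounds use soft covering by superposition codes (Wyner (1975), Cuff (2013)), successive refinement (Equitz and Cover (1991)), and the idea of the sphere-packing bound (Shannon, Gallager and Berlekamp (1967)).

**2. Statistical Models.** The set $G$ is a closed subset of $[0,1]^N$. Everything except $G$ is known.

*Model 1. (Edge estimation)* The data are $n$ independent pairs $(X_i,Y_i)$. Either each $X_i$ is uniform on the cube, or the cube is cut into $n$ equal cubic pixels and $X_i$ is uniform on the $i$th pixel. Given $X_i$, the mark $Y_i$ has density $p_1$ if $X_i\in G$ and density $p_0$ otherwise. Here $p_0\ne p_1$ are arbitrary probability densities with respect to a $\sigma$-finite measure.

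*Model 2. (Density support estimation)* The data are $n$ independent points uniform on $G$, where $0<v_0\le\mathrm{mes}\,G\le v$. We put $p_0=0$ and $p_1=1/v$.

*Model 3. (Poisson forest)* The data are a Poisson process with intensity $n\lambda$ on $G$ and zero elsewhere. We put $p_0=0$ and $p_1=\lambda$.

In Models 2 and 3 we regard $p_0,p_1$ as functions on a one-point space of marks. The *standard case* means Model 1, Model 3, or Model 2 with $\mathrm{mes}\,G=v$ for all $G\in\mathcal G$. Estimators may be randomized. Inhomogeneous images are discussed in Section 7.

**3. Entropy and Information Functions.** Let $\mathcal H(\delta)=\mathcal H(\delta,\mathcal G)$ be the logarithm of the least size of a $\delta$-net for $\mathcal G$ in $d_1$. The net may consist of arbitrary measurable sets. Requiring it to lie in $\mathcal G$ can only increase $\mathcal H$, so the upper bounds hold under either convention. The only assumption on $\mathcal G$ is that $\mathcal H(\delta)<\infty$ for all $\delta>0$.

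For $t\in[0,1]$ write $m(t)=\min(t,1-t)$ and $p_t=(1-t)p_0+tp_1$. For nonnegative integrable functions put
$$K(f,p)=\int\Big(f\log\frac fp-f+p\Big).$$
The integrand is nonnegative and jointly convex. For probability laws $K$ is the Kullback–Leibler divergence. Define
$$J(t)=(1-t)K(p_0,p_t)+tK(p_1,p_t).$$
With $\xi_t=p_t/(p_0+p_1)\in[0,1]$, this is an affine function of $t$ minus $\int(p_0+p_1)\xi_t\log\xi_t$. Hence $J$ is continuous and strictly concave on $[0,1]$, and differentiable inside.

The letter $g$ denotes a random variable with finitely many values in $[0,1]$. Call $g$ *balanced* if $Eg=1/2$. Put
$$I(g)=EK(p_g,p_{Eg})=J(Eg)-EJ(g),$$
$$\Gamma(u)=\inf\{2I(g):\ g\text{ balanced},\ 2Em(g)\le u\},\qquad 0\le u\le1.$$
At $u=1$ the infimum is attained by $g^1\equiv1/2$, and at $u=0$ by a fair Bernoulli variable $g^0$. Thus $\Gamma(1)=0$ and $\Gamma(0)=2J(1/2)$.

LEMMA 1. *For each $u\in(0,1)$ there are $t_-<1/2<t_+$ and $a>0$ with the following properties. The balanced variable $g^u$ with values $t_\pm$ satisfies $2Em(g^u)=u$ and $2I(g^u)=\Gamma(u)$. Every balanced $g$ satisfies*
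$$2I(g)+2aEm(g)\ge S,\qquad S=\Gamma(u)+au.\tag{3.1}$$
*The interval $[t_-,t_+]$ grows as $u$ decreases. The function $\Gamma$ is continuous and nonincreasing on $[0,1]$, and positive on $[0,1)$.*

*Proof.* Take $y>J(1/2)$. Through $(1/2,y)$ draw the lines
$$L_\pm(t)=y+(c\mp a)(t-1/2)$$
that support the graph of $J$ from above, $L_-$ on $[0,1/2]$ and $L_+$ on $[1/2,1]$. By strict concavity $a>0$ and the contact points $t_\pm$ are unique; they may equal 0 or 1. We have
$$J(t)\le y+c(t-1/2)-a/2+am(t),$$
with equality at $t_\pm$. Therefore every balanced $g$ satisfies
$$2I(g)+2aEm(g)\ge 2J(1/2)-2y+a,\tag{3.2}$$
with equality for the one with values $t_\pm$. That variable is thus optimal for its own value of $u=2Em(g)$, and the right side of (3.2) equals $S$.

As $y$ increases from $J(1/2)$ to infinity, $t_-$ and $t_+$ move continuously and monotonically from $1/2$ to 0 and 1. So
$$u=1-4(1/2-t_-)(t_+-1/2)/(t_+-t_-)$$
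moves continuously and monotonically from 1 to 0. The assertions on $\Gamma$ follow from the continuity and strict concavity of $J$. ∎

Let $\rho>0$ and $s=1/(1+\rho)$. For a random nonnegative integrable function $p$ of the mark, defined on a finite probability space, put
$$\mathcal E_\rho(p)=\int\big\{Ep-(Ep^s)^{1/s}\big\}.$$
This is nonnegative, homogeneous of degree 1, and concave in the law of $p$. Moreover,
$$\mathcal E_\rho(p)=\min_f\{EK(f,p)+\rho EK(f,Ef)\},\tag{3.3}$$
where $f$ ranges over such random functions on the same probability space. Indeed, with $\bar f=Ef$,
$$K(f,p)+\rho K(f,\bar f)=(1+\rho)K(f,p^s\bar f^{1-s})+\int\{p+\rho\bar f-(1+\rho)p^s\bar f^{1-s}\}.$$
The inequality of the means gives $(1+\rho)(Ep^s)\bar f^{1-s}\le(Ep^s)^{1/s}+\rho\bar f$. Equality in (3.3) holds for $f=p^s(Ep^s)^\rho$.

Call a triple $\alpha\ge0$, $\beta>0$, $\rho>0$ *admissible* if
$$2\mathcal E_\rho(p_g)+2\beta Em(g)\ge\alpha\quad\text{for every balanced }g.\tag{3.4}$$
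Taking $g\equiv1/2$ shows that then $\beta\ge\alpha$.

LEMMA 2. (i) *Let $(\alpha,\beta,\rho)$ be admissible. Let $p=p_g$ and $\theta=0$ or, in Model 2, let $g/v\le p\le g(1/v+\theta)$ with $\theta\ge0$. Then, whether or not $g$ is balanced,*
$$\mathcal E_\rho(p)\ge(\alpha-\theta)m(Eg)-\beta Em(g).\tag{3.5}$$

(ii) *There is a function $\omega(\rho)$, tending to 0 as $\rho\to0$, such that $2\mathcal E_\rho(p_g)\ge\rho\{2I(g)-\omega(\rho)\}$ for all $g$.*

*Proof.* (i) For balanced $g$ we have $\mathcal E_\rho(p)\ge\mathcal E_\rho(p_g)-\theta/2$, and (3.5) follows from (3.4).

Let $Eg<1/2$; the opposite case is analogous. If $g\le1/2$ surely, the right side of (3.5) is $(\alpha-\theta-\beta)Eg\le0$, so (3.5) holds. Otherwise remove a fraction of the mass on $\{g\le1/2\}$ until the remainder has mean $1/2$. This writes the law of $(g,p)$ as a mixture of two laws for which (3.5) is proved. Along this mixture the left side is concave and the right side is affine.

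(ii) Uniformly on $[0,1]$,
$$t^s=t-\rho t\log t+O(\rho^2),\qquad t^{1/s}=t+\rho t\log t+O(\rho^2).$$
Hence, uniformly over random variables $\xi\in[0,1]$,
$$E\xi-(E\xi^s)^{1/s}=\rho\{E(\xi\log\xi)-E\xi\log E\xi\}+o(\rho).$$
Take $\xi=\xi_g$ and integrate against $p_0+p_1$. ∎

**4. An Exponential Inequality for General Classes of Sets.**

THEOREM 1. *Let $(\alpha,\beta,\rho)$ be admissible. In the standard case, for every class $\mathcal G$, every $n$ and every $\delta>0$,*
$$\inf_{\hat G}\sup_{G\in\mathcal G}E_G\exp\{\alpha n\,d_1(\hat G,G)\}\le\exp\{\beta n\delta+\rho\mathcal H(\delta)\}.\tag{4.1}$$
*In Model 2, if only $1/v\le1/\mathrm{mes}\,G\le1/v+\theta$ on $\mathcal G$, with $\theta<\alpha$, then (4.1) holds with $\alpha-\theta$ in place of $\alpha$.*

*Proof.* For the last assertion, read $\alpha-\theta$ for $\alpha$ throughout.

*Step 1: a common form of the models.* Let $p^G(x,\cdot)$ be $p_1$ for $x\in G$ and $p_0$ otherwise. In Model 2 let instead $p^G=1_G/\mathrm{mes}\,G$. We may assume that the data $Z=(Z_1,\dots,Z_l)$ have independent components, with densities $w_i(x)p^G(x,y)$ and $\sum_iw_i=n$.

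For independent uniform design points and in Model 2, take $w_i=1$. For the pixel design, take $n$ times the indicator of the $i$th pixel.

In Model 3 take $w_i=n/l$ and put the remaining mass of $Z_i$ on a symbol meaning "no point". As $l\to\infty$, the resulting point configuration, which is sufficient, tends to the Poisson process in total variation, uniformly in $G$. The loss is bounded, so it is enough to prove (4.1) for each large $l$.

*Step 2: reduction to a Bayes risk.* Allow as estimates functions $\varphi$ from the cube to $[0,1]$, with loss $d_1(\varphi,G)=\int|\varphi-1_G|$. This loss is affine in $\varphi$.

The enlargement does not change the infimum. To see this, cut the cube into small cubes so that every $G\in\mathcal G$ is within $\varepsilon$ of a union of them. In each small cube keep a slab whose measure is the integral of $\varphi$ there. The resulting set has loss at most $d_1(\varphi,G)+2\varepsilon$.

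The enlarged estimators form a convex, weakly compact set in $L_2$ of the product of Lebesgue measure and a probability dominating the model. Each risk in (4.1) is convex and norm continuous on this set, hence weakly lower semicontinuous. By the minimax theorem (Fan (1953)), the left side of (4.1) is the supremum of the Bayes risks over finitely supported priors. Fix such a prior. Let $P$ be the joint law of $(G,Z)$ and $\mathcal B$ the Bayes risk.

*Step 3: a change of measure.* For a probability vector $\pi$ on the support of the prior, the variational formula for $K$ and the finite-dimensional minimax theorem give
$$\min_\varphi\log\sum_G\pi_Ge^{\alpha nd_1(\varphi,G)}=\max_\nu\Big\{\alpha n\int m(\nu\{G:x\in G\})\,dx-K(\nu,\pi)\Big\}.$$
The maximizer is unique and is a measurable function of $\pi$. Take for $\pi$ the posterior, and denote the common value by $\Phi(Z)$. Then $\mathcal B=E_Pe^{\Phi(Z)}$.

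Define a law $Q$ of $(G,Z)$ by giving $Z$ the density $e^\Phi/\mathcal B$ with respect to $P$, and drawing $G$ from the maximizer $\nu$. Then
$$\log\mathcal B=\alpha n\,E_Q\int m(Q\{x\in G\mid Z\})\,dx-K(Q,P).\tag{4.2}$$

*Step 4: the chain rule.* All expectations now refer to $Q$. Let $F=F(G)$ be an element of a minimal $\delta$-net with $d_1(F,G)\le\delta$. Write $Z_{<i}=(Z_1,\dots,Z_{i-1})$. Conditionally on $(F,Z_{<i})$, let $f_i$ be the density of $Z_i$, let $g_i(x)$ be the probability that $x\in G$, and let $p^{(i)}$ be the mean of $p^G$.

The chain rule and the joint convexity of $K$ give
$$K(Q,P)\ge\sum_iEK(f_i,w_ip^{(i)}).$$
The mutual information between $F$ and $Z$ is at most $\mathcal H(\delta)$, so its chain rule gives
$$\mathcal H(\delta)\ge\sum_iEK\big(f_i,E(f_i\mid Z_{<i})\big).$$
In both sums $K$ is an integral over $(x,y)$. The nonnegative contribution of the symbol "no point" has been dropped.

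For fixed $x$, and conditionally on $Z_{<i}$, apply (3.3) and then (3.5). This yields
$$K(Q,P)+\rho\mathcal H(\delta)\ge\sum_i\int w_i(x)\big\{\alpha Em(Q\{x\in G\mid Z_{<i}\})-\beta Em(g_i(x))\big\}dx.$$
By concavity of $m$, the first expectation does not increase if $Z_{<i}$ is replaced by $Z$. Also $m(g_i(x))\le|g_i(x)-1_F(x)|$, whence $Em(g_i(x))\le Q\{x\in F\Delta G\}$. Since $\sum_iw_i=n$, we get
$$K(Q,P)+\rho\mathcal H(\delta)\ge\alpha nE\int m(Q\{x\in G\mid Z\})\,dx-\beta n\delta.$$
Together with (4.2), this proves (4.1). ∎

**5. The Estimators and Their Risk.** Let $\psi_n^*$ be defined by (1.1).

THEOREM 2. (i) *In the standard case, for every $\mathcal G$ and $n$,*
$$\inf_{\hat G}\sup_{G\in\mathcal G}E_Gd_1(\hat G,G)\le\psi_n^*.$$

(ii) *For each $\eta>0$ there is $C=C(\eta,p_0,p_1)$ such that, in the standard case, for every $\mathcal G$ and $n$ some estimator satisfies*
$$\sup_{G\in\mathcal G}P_G\{d_1(\hat G,G)>(1+\eta)\psi_n^*+Ct/n\}\le2e^{-t},\qquad t>0.$$

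(iii) *In each of Models 1, 2 and 3, if $\mathcal G$ is infinite modulo null sets, there are estimators such that*
$$\limsup_{n\to\infty}\sup_{G\in\mathcal G}E_G\big(d_1(\hat G_n,G)/\psi_n^*\big)^q\le1\quad\text{for all }q>0.$$

REMARKS.

1) In the notation of T (1994), $\psi_n^*=\inf_{0<u<1}u^{-1}\psi_n(\Gamma(u)/u)$.

2) Multiplying $\mathcal H$, or dividing $n$, by $1+\eta$ increases $\psi_n^*$ by at most the factor $1+\eta$. To see this, replace $r$ by $(1+\eta)r$ in (1.1).

3) Always $\psi_n^*\to0$. For an infinite class $n\psi_n^*\to\infty$, because $\mathcal H(2\psi_n^*)\le2\Gamma(0)n\psi_n^*$.

*Proof of Theorem 2.* Let $\mathcal H(ur)\le\Gamma(u)nr$. By (3.1) and Lemma 2(ii), the triple with $\alpha=\rho(S-\omega(\rho))$ and $\beta=\rho a$ is admissible for small $\rho$. Theorem 1 with $\delta=ur$ gives
$$\inf_{\hat G}\sup_GE_G\exp\{\rho(S-\omega(\rho))n\,d_1(\hat G,G)\}\le e^{\rho Snr}.\tag{5.1}$$
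Apply Jensen's inequality and let $\rho\to0$. This proves (i).

For (ii) let $\eta<1$. If $u>1-\eta$, replace $(u,r)$ by $(1-\eta,\,ur/(1-\eta))$. The entropy inequality is preserved, and $r$ grows by at most the factor $1/(1-\eta)$. Now $S\ge\Gamma(1-\eta)$. Fix $\rho$ with $\omega(\rho)\le\eta\Gamma(1-\eta)$. Then
$$\alpha\ge(1-\eta)\rho S\ge(1-\eta)\rho\Gamma(1-\eta)=:\alpha_0.$$
Markov's inequality and (5.1) give (ii) with $C=1/\alpha_0$ and with $(1-\eta)^{-2}$ in place of $1+\eta$. The factor 2 allows for the infima in (1.1) and (5.1) not being attained.

In the standard case, (iii) follows from (ii) and Remark 3 on letting $\eta$ tend to 0 slowly.

It remains to treat Model 2 with unequal measures. Cut the cube into small equal cubes $A$, and let $\bar 1_G$ be the average of $1_G$ on each of them. Then
$$\sum_A\frac{P_G\{X_1\in A\}^2}{\mathrm{mes}\,A}=\frac1{(\mathrm{mes}\,G)^2}\int_G\bar 1_G.$$
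For a fine partition this is uniformly close to $1/\mathrm{mes}\,G$, since $\mathcal G$ is totally bounded and $\mathrm{mes}\,G\ge v_0$.

Estimate the probabilities from the first $\lfloor\eta n\rfloor$ points, and put $\theta=\eta\alpha_0$. By Hoeffding's inequality we can select one of finitely many intervals $[b,b+\theta]$, $b\ge1/v$, which contains $1/\mathrm{mes}\,G$ except with probability $O(e^{-cn})$. By homogeneity, a triple admissible for $p_1=1/v$ is admissible for $p_1=b$.

Apply the last assertion of Theorem 1 to the selected subclass and the remaining points. By Remark 2, the bound (ii) changes only by factors $1+O(\eta)$ and an added probability $O(e^{-cn})$. The latter is $o((\psi_n^*)^q)$ for every $q$. Again let $\eta\to0$ slowly. ∎

In Models 1 and 3 the bound (i) is achieved by an explicit estimator. It uses the likelihood on a net, with $p_0,p_1$ replaced by the mixtures $p_{t_-},p_{t_+}$, and it averages over the net.

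Let $\mathcal H(ur)\le\Gamma(u)nr$, and take $t_\pm,a,S$ from Lemma 1. For $F$ in a minimal $ur$-net, let $t_F$ equal $t_+$ on $F$ and $t_-$ elsewhere. Put
$$\ell_j(t)=K(p_j,p_t)\quad(j=0,1),\qquad\chi(t)=\min\{1,(\ell_0(t)-\ell_0(t_-))/S\}.$$

In Model 1, let $\tau_i$ be the average of the functions $t_F$ with weights proportional to $\prod_{j<i}p_{t_F(X_j)}(Y_j)$. Set $\varphi^*=n^{-1}\sum_iw_i\chi(\tau_i)$.

In Model 3, give the points independent times $T_j$ uniform on $[0,1]$. Let $\tau_z$ be the average with weights proportional to $\exp(-zn\lambda\int t_F)\prod_{T_j<z}t_F(X_j)$. Set $\varphi^*=\int_0^1\chi(\tau_z)\,dz$.

Step 2 above turns $\varphi^*$ into a set at an arbitrarily small cost.

PROPOSITION. *In Models 1 and 3, $E_Gd_1(\varphi^*,G)\le r$ for all $G\in\mathcal G$.*

*Proof.* The tangent to $J$ at $t$ takes the values $\ell_0(t)$ and $\ell_1(t)$ at 0 and 1. Hence $\ell_0$ increases, $\ell_1$ decreases, and $\ell_0+\ell_1\ge2J(1/2)$. Put $c_0=\ell_0(t_-)=L_-(0)$ and $c_1=\ell_1(t_+)=L_+(1)$. Then $c_0+c_1=2y-a=2J(1/2)-S$. It follows that
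$$S|\chi(t)-j|\le\ell_j(t)-c_j,\qquad t\in[t_-,t_+],\quad j=0,1.\tag{5.2}$$
The tangent at $t_\pm$ does not exceed $L_\pm$ on $[0,1]$, and $L_+(0)-L_-(0)=L_-(1)-L_+(1)=a$. Therefore
$$\ell_j(t_F(x))\le c_j+a|1_F(x)-j|.\tag{5.3}$$

In Model 1, the product $\prod_ip_{\tau_i(X_i)}(Y_i)$ telescopes to the mean of $\prod_ip_{t_F(X_i)}(Y_i)$ over the net. Keep only a term with $d_1(F,G)\le ur$. Divide by the true likelihood of the marks, and take logarithms and expectations. This gives
$$\sum_iE_G\int w_i\,\ell_{1_G}(\tau_i)\le n\int\ell_{1_G}(t_F)+\mathcal H(ur).$$

In Model 3, the logarithm of the mean unnormalized weight at time 1 is
$$\sum_j\log\tau_{T_j}(X_j)-n\lambda\int_0^1\!\!\int\tau_z\,dx\,dz.$$
The compensation formula gives the same inequality, with $n\int_0^1E_G\int\ell_{1_G}(\tau_z)\,dx\,dz$ on the left.

In both cases (5.2) and (5.3) yield $SnE_Gd_1(\varphi^*,G)\le anur+\Gamma(u)nr=Snr$. ∎

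*Examples.* 1) For a constant jump in symmetric noise, $J(t)=J(1-t)$ and
$$\Gamma(u)=2\{J(1/2)-J(u/2)\}.$$
In Models 2 and 3, $J(t)=-p_1t\log t$. In Lemma 1 one then has $t_+=1$ whenever $t_-\le1/5$, which gives
$$\Gamma(u)=p_1\{\log2-u\log(1+1/u)\},\qquad 0<u\le1/4.$$

2) For a class of $M$ sets, $\psi_n^*\le(\log M)/(\Gamma(0)n)$. In Model 3 this is $(\log_2M)/(\lambda n)$. If $\mathcal H(\delta)\sim D\log(1/\delta)$, then $\psi_n^*\sim D(\log n)/(\Gamma(0)n)$.

3) If $\mathcal H(\delta)\le A\delta^{-b}$, then
$$\psi_n^*\le\Big(\frac{A}{n\max_uu^b\Gamma(u)}\Big)^{1/(1+b)}.$$
The smooth, monotone and convex classes of T (1994) have $b=(N-1)/\gamma$, $N-1$ and $(N-1)/2$, respectively.

**6. Optimality of the Bounds.** In this section we consider the standard case, with $v<1$ in Model 2.

THEOREM 3. *Let $h$ be a finite, nonnegative, nonincreasing function on $(0,\infty)$ with $h(\delta)/\log\log(1/\delta)\to\infty$ as $\delta\to0$. Define $\psi_n^*(h)$ by (1.1) with $h$ in place of $\mathcal H$. There is a $d_1$-compact class $\mathcal G$, independent of $n$, such that $\mathcal H(\delta,\mathcal G)\le(1+o(1))h(\delta)$ as $\delta\to0$ and*
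$$\lim_{n\to\infty}\inf_{\hat G}\sup_{G\in\mathcal G}E_G\big(d_1(\hat G,G)/\psi_n^*(h)\big)^q=1\quad\text{for all }q>0.$$

THEOREM 4. *Let $u,R>0$, $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. Let $\Pi_n$ be the supremum of*
$$\inf_{\hat G}\sup_{G\in\mathcal G}P_G\{d_1(\hat G,G)>\varepsilon_n\}$$
*over the classes with $\mathcal H(u\varepsilon_n,\mathcal G)\le Rn\varepsilon_n$. Then*
$$\lim_{n\to\infty}\frac{-\log\Pi_n}{n\varepsilon_n}=\sup\{\alpha-\beta u-\rho R:\ (\alpha,\beta,\rho)\text{ admissible}\}.\tag{6.1}$$
*Moreover, (4.1) holds for all $\mathcal G,n,\delta$ only if $(\alpha,\beta,\rho)$ is admissible.*

Both proofs use the same construction. Let $U_0,\dots,U_k$ be a Markov chain with finitely many states. Let $V\in\{0,1\}$ be a function of $U_k$ with $E(V\mid U_0)=1/2$. Let $f_j$ be a nonnegative integrable function of the mark, determined by $U_j$, with $E(f_j\mid U_{j-1})=f_{j-1}$. Then $f_j/f_{j-1}$ is bounded, so
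$$I_j=2EK(f_j,f_{j-1})<\infty.$$

Fix $\zeta>0$ and an integer $L$. Given $n$ and a small $r$, form a forest of depth $k$ with $L$ roots, in which each vertex of depth $j-1$ has
$$M_j=\lceil\exp\{nr(I_j+\zeta)\}\rceil$$
children. Give all roots one common label, distributed as $U_0$. Label the other vertices by running the chain down the edges, independently for different children.

Let $B$ be the whole cube in Models 1 and 3, and a box of measure $v$ in Model 2. Choose a set $W$ of measure $2r$, half of which lies in $B$ in Model 2. Divide $W$ into pieces, one for each labelling of the forest, with measures proportional to the probabilities of the labellings. Take all pieces to be finite unions of boxes. A uniform point of $W$ thus carries a random labelling.

For a leaf $\sigma$, let $G_\sigma$ be the closure of
$$(B\setminus W)\cup\{x\in W:\ V=1\text{ at }\sigma\text{ in the labelling of }x\}.$$
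Each $G_\sigma$ is at distance $r$ from $B\setminus W$, and in Model 2 it has measure $v$.

For the pixel design, make the picture periodic with period $1/n!$ in each coordinate. Recording only the piece containing $X_i$, or that $X_i\notin W$, together with $Y_i$, loses no information. For all sample sizes up to $n$, these records have the same law as under the independent uniform design. So the pixel design needs no separate treatment.

For a vertex $\sigma$ of depth $j$, define a law $Q_\sigma$ of the data. On $W$, replace $p^G(x,\cdot)$ by the function $f_j$ attached to the label of $\sigma$ at $x$. Off $W$, keep the original density. In Models 1 and 2 multiply it there by the constant $1+O(r)$ that restores total mass 1. This constant does not depend on $\sigma$, since $Ef_j=Ef_0$. All roots give the same law $Q_*$.

LEMMA 3. *Let $r\to0$ and $nr\to\infty$, with the chain, $\zeta$, $L$ and $\eta\in(0,1)$ fixed. Uniformly over estimators,*
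$$\min_{\sigma\text{ leaf}}Q_\sigma\{d_1(\hat G,G_\sigma)\le(1-\eta)r\}\le\frac1{L\eta^2}+o(1).$$

*Proof.* Let $\sigma$ have depth $j-1$. For a child $\tau$, the ratio $\Lambda_\tau=dQ_\tau/dQ_\sigma$ is the product of $f_j/f_{j-1}$ over the observations in $W$. Under $Q_\sigma$, condition on the number of these observations, their marks, and their labels at $\sigma$. The $\Lambda_\tau$ are then independent and identically distributed with mean 1. Truncation at a level $T$ gives
$$E_{Q_\sigma}\Big|\frac1{M_j}\sum_\tau\Lambda_\tau-1\Big|\le\sqrt{T/M_j}+2Q_\tau\{\Lambda_\tau>T\}.$$
By the law of large numbers, $(\log\Lambda_\tau)/(nr)\to I_j$ in $Q_\tau$-probability. With $T=\exp\{nr(I_j+\zeta/2)\}$, both terms tend to 0. Summing over the $k$ levels, we see that the mean of $Q_\sigma$ over the leaves of any one tree is within $o(1)$ of $Q_*$ in total variation.

In $L_2(W)$ with normalized measure, put $e_\sigma=2\cdot1_{G_\sigma}-1$ and $\hat e=2\cdot1_{\hat G}-1$. If $d_1(\hat G,G_\sigma)\le(1-\eta)r$, then $\langle\hat e,e_\sigma\rangle\ge\eta$. Functions $e_\sigma$ from different trees are orthonormal, because given $U_0$ they are independent and centred. By Bessel's inequality, at most $\eta^{-2}$ trees contain such a leaf.

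Hence for some tree this event has $Q_*$-probability at most $1/(L\eta^2)$. Averaging over the leaves of that tree completes the proof. ∎

*Proof of Theorem 3.* Fix $\eta\in(0,1)$ and put $u_j=1-j/k$. By Lemma 1 we can choose $k$ and $\zeta$ so that
$$\Gamma(u_j)+k\zeta\le(1+\eta)\Gamma(u)\quad\text{whenever }u_j\le u<u_{j-1},\ u<1-\eta.$$

The intervals in Lemma 1 are nested, and each point of an interval is the mean of a law on its endpoints. Hence the variables $U_j=g^{u_j}$ can be joined into a Markov martingale. Take $f_j=p_{U_j}$ and $V=U_k$. Then $I_j=\Gamma(u_j)-\Gamma(u_{j-1})$, and $Q_\sigma=P_{G_\sigma}$ for the leaves.

Let $r<\psi_n^*(h)$, so that $h(ur)>\Gamma(u)nr$ for all $u\in(0,1)$. Carry out the construction with $r'=(1-\eta)r$ in place of $r$ and with $L=\lceil2\eta^{-3}\rceil$. We claim that for large $nr$ the resulting class has entropy at most $h(\delta)$ at every $\delta$.

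For $\delta\ge r'$ one set suffices. Let $\delta=ur<r'$ and $u_j\le u<u_{j-1}$. For a vertex of depth $j$, add to $B\setminus W$ the part of $W$ where its label exceeds $1/2$. This set is at distance $2r'Em(U_j)=u_jr'\le\delta$ from each $G_\sigma$ below the vertex. The logarithm of the number of such vertices is at most
$$\log(2^kL)+nr'(\Gamma(u_j)+k\zeta)\le\log(2^kL)+(1-\eta^2)\Gamma(u)nr.$$
Since $\Gamma(u)\ge\Gamma(1-\eta)>0$, this is at most $\Gamma(u)nr<h(\delta)$ for large $nr$. The claim follows.

By Lemma 3, if $r$ is small and $nr$ large, every estimator has error greater than $(1-\eta)^2r$, with probability at least $1-\eta$, at some set of this class. The same holds for smaller sample sizes, by discarding observations or thinning.

Now put $r_l=e^{-\sqrt l}$, and let $n_l$ be the largest $n$ with $\psi_n^*(h)>r_l$. Since $h(2r_l)\le2\Gamma(0)(n_l+1)r_l$, we have $n_lr_l\to\infty$. For large $l$, let $\mathcal G_l$ be the class just constructed for $(n_l,r_l)$, with $\eta=\eta_l$ tending to 0 sufficiently slowly. Put
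$$\mathcal G=\{B\}\cup\bigcup_l\mathcal G_l.$$
Each $\mathcal G_l$ is finite and lies within $2r_l$ of $B$. Hence $\mathcal G$ is compact and
$$\mathcal H(\delta,\mathcal G)\le h(\delta)+\log\{1+\log^2(2/\delta)\}=(1+o(1))h(\delta).$$

Given $n$, choose $l$ with $r_l<\psi_n^*(h)\le r_{l-1}$. Then $n\le n_l$ and $r_l/\psi_n^*(h)\to1$, so $\mathcal G_l$ supplies the lower bound. Theorem 2(iii) and Remark 2 supply the upper bound. ∎

*Proof of Theorem 4.* Theorem 1 and Markov's inequality give
$$\Pi_n\le\exp\{-(\alpha-\beta u-\rho R)n\varepsilon_n\}\tag{6.2}$$
for each admissible triple.

For the converse, consider random triples $(U_0,g,f_1)$ with finitely many values, such that $E(g\mid U_0)=1/2$ and $EK(f_1,p_g)<\infty$. Put $f_0=E(f_1\mid U_0)$ and
$$u'=2Em(g),\qquad R'=2EK(f_1,f_0),\qquad e'=2EK(f_1,p_g).$$
We first show that
$$u'<u,\ R'<R\quad\text{imply}\quad\Pi_n\ge\exp\{-(e'+o(1))n\varepsilon_n\}.\tag{6.3}$$

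Use the construction with $k=2$, $U_1=(U_0,g,f_1)$ and $U_2=(U_1,V)$. Here $V$ is Bernoulli with conditional mean $g$, and $f_2=f_1p_V/p_g$, with $0/0=0$. Then $2EK(f_2,p_V)=e'$. Take $r=\varepsilon_n/(1-\eta)$ and $L\ge4\eta^{-2}$.

As before, the vertices of depth 1 give a net of radius $u'r$, now by the rule $g>1/2$. Its size has logarithm $nr(R'+\zeta)+O(1)$. For small $\eta,\zeta$ and large $n$, the class is therefore allowed in the definition of $\Pi_n$.

By Lemma 3, any estimator errs by more than $\varepsilon_n$ with $Q_\sigma$-probability at least $1/2$ at some leaf $\sigma$. The logarithm of $dQ_\sigma/dP_{G_\sigma}$ has two parts. One is the sum of $\log(f_2/p_V)$ over the observations in $W$. The other comes from normalization and equals $2nrE\int(p_V-f_2)+o(nr)$ in probability. By the law of large numbers, the total is $(e'+o(1))nr$ in $Q_\sigma$-probability. So the same error has $P_{G_\sigma}$-probability at least $\exp\{-(e'+o(1))nr\}$. Letting $\eta\to0$ proves (6.3).

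The set of possible $(u',R',e')$ is convex, since a random choice between two triples can be recorded in $U_0$. It contains a point with $u'=R'=0$: take $g=g^0$ and $f_1=0$. Thus Slater's condition holds, and Lagrange duality gives
$$\inf\{e':u'<u,\ R'<R\}=\sup_{\beta,\rho>0}\big\{\inf(e'+\beta u'+\rho R')-\beta u-\rho R\big\}.$$
By (3.3) and (3.4), the inner infimum is the largest $\alpha$ for which $(\alpha,\beta,\rho)$ is admissible. This proves (6.1).

If a triple is not admissible, some point has $e'+\beta u'+\rho R'<\alpha$. For $u,R$ slightly larger than $u',R'$, (6.3) contradicts (6.2). Hence (4.1) fails for this triple. ∎

For errors much larger than $\psi_n^*$, Theorem 1 is also exact on the usual classes. For large-deviation efficiency in general, see Puhalskii and Spokoiny (1998). Put
$$\varkappa=\int(\sqrt{p_1}-\sqrt{p_0})^2.$$

COROLLARY. *Let $\mathcal G$ be infinite modulo null sets, $\varepsilon_n\to0$ and $\varepsilon_n/\psi_n^*\to\infty$. Then*
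$$\inf_{\hat G}\sup_{G\in\mathcal G}P_G\{d_1(\hat G,G)>\varepsilon_n\}\le\exp\{-(\varkappa+o(1))n\varepsilon_n\}.$$
*Equality holds if the design is not the pixel design and, for every small $\varepsilon$, the class contains two sets with $\mathrm{mes}(G\setminus G')=\mathrm{mes}(G'\setminus G)=\varepsilon$.*

For convex sets, translates give such pairs. For smooth or monotone fragments, use two affine edges crossing at the centre of the cube.

*Proof.* As $\rho\to\infty$, $2\mathcal E_\rho(p_{g^0})\to\varkappa$. Given $\alpha<\varkappa$, fix $\rho$ with $2\mathcal E_\rho(p_{g^0})>\alpha$. Balanced variables with $Em(g)\to0$ tend to $g^0$ in law. By dominated convergence, $2\mathcal E_\rho(p_g)\ge\alpha$ when $Em(g)$ is small. Hence $(\alpha,\beta,\rho)$ is admissible for large $\beta$. By (1.1), some $\delta\le2\psi_n^*$ has $\mathcal H(\delta)\le2\Gamma(0)n\psi_n^*$. Theorem 1 now gives the upper bound.

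For the lower bound take a pair with $\varepsilon=(1+\eta)\varepsilon_n$. Define $Q$ by using $\sqrt{p_0p_1}$ on $G\Delta G'$ and normalizing elsewhere as before. We have
$$K(\sqrt{p_0p_1},p_0)+K(\sqrt{p_0p_1},p_1)=\varkappa.$$
So both $\log(dQ/dP_G)$ and $\log(dQ/dP_{G'})$ equal $(\varkappa+o(1))n\varepsilon$ in $Q$-probability. Any estimator errs by more than $\varepsilon_n$, with $Q$-probability at least $1/2$, at one of the two sets. Change the measure and let $\eta\to0$. ∎

**7. Concluding Remarks.**

1\. The proof of Theorem 1 uses admissibility separately at each $x$. It therefore covers Model 1 with a known design density $\mu(x)$ and known mark densities depending on $x$. The triple must then be admissible for every pair $\mu(x)p_0(\cdot|x)$, $\mu(x)p_1(\cdot|x)$.

Such a triple exists as soon as all these pairs have $\varkappa\ge\varkappa_0>0$. Indeed, let $g$ be balanced and let $V$ be the indicator of $\{g>1/2\}$. By convexity, $\int(\sqrt{p_g}-\sqrt{p_V})^2\le\varkappa m(g)$. Also $\mathrm{Var}\,V\ge1/4-Em(g)/2$. Since $\mathcal E_1(p)=\int\mathrm{Var}\sqrt p$,
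$$\varkappa\{1/4-Em(g)/2\}\le\mathcal E_1(p_V)\le2\mathcal E_1(p_g)+2\varkappa Em(g).$$
Thus $(\varkappa_0/4,\,5\varkappa_0/4,\,1)$ is admissible. Condition (5.1) of T (1994), with $\mu$ bounded below, provides such a $\varkappa_0$. So for known $\mu$ the rate of that paper follows, for all moments and for a different estimator, without its conditions (5.2) and (5.3).

2\. For parametric classes, local entropy can give a better order than global entropy. The two approaches can be combined. If an independent preliminary estimator places $G$ in a small ball, Theorems 1 and 2 apply conditionally to the part of $\mathcal G$ in that ball.

3\. Theorems 3 and 4 concern the worst class with the given entropy, computed with arbitrary net centres. They do not determine the minimax constant of a particular class, such as the convex sets. The estimators of Theorem 1 and of Theorem 2(ii), (iii) come from a minimax theorem. Only the estimator of the Proposition is explicit, and it requires summation over the net.

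## REFERENCES

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: ρ-estimation, *Invent. Math.* **207**, 425–517.

BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

BRUNEL, V.-E. (2018). Methods for estimation of convex sets, *Statist. Sci.* **33**, 615–632.

CESA-BIANCHI, N., FREUND, Y., HAUSSLER, D., HELMBOLD, D. P., SCHAPIRE, R. E. and WARMUTH, M. K. (1997). How to use expert advice, *J. ACM* **44**, 427–485.

CUFF, P. (2013). Distributed channel synthesis, *IEEE Trans. Inform. Theory* **59**, 7071–7096.

EQUITZ, W. H. R. and COVER, T. M. (1991). Successive refinement of information, *IEEE Trans. Inform. Theory* **37**, 269–275.

FAN, K. (1953). Minimax theorems, *Proc. Nat. Acad. Sci. USA* **39**, 42–47.

GALLAGER, R. G. (1965). A simple derivation of the coding theorem and some applications, *IEEE Trans. Inform. Theory* **11**, 3–18.

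HAN, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions, *Ann. Statist.* **49**, 2642–2671.

HAUSSLER, D., KEARNS, M. and SCHAPIRE, R. E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, *Machine Learning* **14**, 83–113.

KOROSTELEV, A. P., SIMAR, L. and TSYBAKOV, A. B. (1995). Efficient estimation of monotone boundaries, *Ann. Statist.* **23**, 476–489.

LATTIMORE, T. and SZEPESVÁRI, C. (2019). An information-theoretic approach to minimax regret in partial monitoring, *Proc. 32nd Conference on Learning Theory*.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions, *Ann. Statist.* **1**, 38–53.

MAMMEN, E. and TSYBAKOV, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries, *Ann. Statist.* **23**, 502–524.

PUHALSKII, A. and SPOKOINY, V. (1998). On large-deviation efficiency in statistical inference, *Bernoulli* **4**, 203–272.

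RUSSO, D. and VAN ROY, B. (2016). An information-theoretic analysis of Thompson sampling, *J. Mach. Learn. Res.* **17**, no. 68.

SHANNON, C. E., GALLAGER, R. G. and BERLEKAMP, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels I, *Inform. Control* **10**, 65–103.

TSYBAKOV, A. B. (1994). Multidimensional change-point problems and boundary estimation. In *Change-point Problems*, IMS Lecture Notes – Monograph Series **23**, 317–329.

VOVK, V. (1998). A game of prediction with expert advice, *J. Comput. System Sci.* **56**, 153–173.

WYNER, A. D. (1975). The common information of two dependent random variables, *IEEE Trans. Inform. Theory* **21**, 163–179.

WYNER, A. D. (1988). Capacity and error exponent for the direct detection photon channel I, II, *IEEE Trans. Inform. Theory* **34**, 1449–1471.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence, *Ann. Statist.* **27**, 1564–1599.
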